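# Which Fairness Metrics Can Be Estimated? A Classification of Symmetric Sublinear Indices under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A fairness metric compresses the error rates of $M$ groups into one number, and each rate is measured with noise. We study the smallest worst-case error with which such a number can be estimated. We consider metrics that are symmetric, convex and positively homogeneous in the rates or log-rates, observed with independent Gaussian noise of known standard deviation $\sigma$.

For metrics defined on distributions of rates and monotone under mean-preserving spreads, we obtain a classification as $M\to\infty$. The error decays polynomially if and only if the metric is a function of finitely many moments. It then has exact order $\sigma M^{-1/(2p)}$, where the number $p$ of moments is one or even. We also give a necessary and sufficient condition for the error to tend to zero. Among such metrics that vanish at parity, only multiples of the standard deviation can be estimated faster than $\sigma M^{-1/8}$.

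For every rank-dependent metric and every $M\ge2$, we give a formula for the error up to universal constants. One estimator attains all these rank-dependent rates simultaneously. Its guarantee for fairness metrics extends to the $U$-statistics of face recognition at a fixed threshold, given a variance bound and enough data per group.

## 1 Introduction

An audit of a Face Recognition (FR) system estimates a false acceptance rate (FAR) or a false rejection rate (FRR) in each demographic group, then reports how unequal these rates are. Four summaries are in common use: the max-min ratio, the max-geomean ratio, the log-geomean sum and the Gini coefficient (Grother, 2022). Conti & Clémençon (2024) argue that statistical uncertainty should inform the choice among them. They compare normalized bootstrap standard deviations and find the max-geomean ratio to be the most stable.

A standard deviation describes one estimator and ignores its bias. These metrics have kinks where groups tie, so noise alone makes a fair system look unfair. The effect does not average out when sensitive attributes are crossed and the groups become numerous. To compare the metrics themselves, one needs the smallest error that *any* procedure can guarantee. To choose a standard, one needs it for all reasonable metrics, including those not yet proposed.

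This question contains the problem of estimating an arbitrary symmetric norm of a Gaussian mean. To our knowledge, that problem has so far been treated one family of norms at a time.

**Related works.** Inference for FR error rates is studied by Conti & Clémençon (2024), Fogliato et al. (2024) and Khazem (2026).

The statistical theory closest to ours begins with Lepski et al. (1999). They found that $L_r$ norms in white noise are much easier to estimate when $r$ is an even integer; see Han et al. (2020) for sharp rates. Cai & Low (2011) obtained the order $\sigma/\sqrt{\log M}$ for the normalized $\ell_1$ norm of an unbounded Gaussian mean. Collier et al. (2017; 2020) treat the Euclidean norm and power sums, and Polyanskiy & Wu (2019) develop a duality theory for separable functionals. These results concern sums over coordinates, or powers of such sums. Our indices need have no such structure.

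Universal plug-in estimators appear in Han et al. (2018) for discrete distributions, and in Rigollet & Weed (2019) for a sorted vector with bounded entries. We assume no bound on the entries. A ratio of logarithms resembling the one in our Theorem 1 occurs in the sparsity tests of Carpentier & Verzelen (2019).

We borrow several tools: moment-matching priors from Lepski et al. (1999) and Cai & Low (2011), Hermite moment estimates as in Wu & Yang (2020), Taylor expansions with sample splitting as in Koltchinskii & Li (2023), and the variational formula for tail means of Rockafellar & Uryasev (2000).

**Contributions.** In the Gaussian model, we give *(i)* an upper bound for every symmetric sublinear index, attained by a single estimator, and a matching lower bound for every rank-dependent index. We prove *(ii)* a classification of the indices that are defined on distributions and monotone for the convex order. It identifies their minimax exponents and says which are consistently estimable. The even-integer phenomenon thus extends to all rearrangement-invariant norms. For FR data at a fixed threshold, we show *(iii)* that the upper bound for fairness indices holds under a variance condition, and that the rank-dependent lower bound holds for binomial counts.

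**Organization of the paper.** Section 2 sets out the model and the indices. Section 3 states the results, and Section 4 applies them to FR metrics. All proofs are in Appendix A.

## 2 Background and Preliminaries

Throughout, $M\ge2$ and logarithms are natural. For $\theta\in\mathbb R^M$, the mean is $\bar\theta$ and the ordered entries are $\theta_{(1)}\ge\dots\ge\theta_{(M)}$. The all-ones vector is $\mathbf 1$ and the first basis vector is $e_1$. Constants $c,C>0$, and those implicit in $\asymp$, are universal unless stated otherwise.

### 2.1 Group Error Rates - Statistical Framework

Fix a matcher and a threshold. Let $\pi_a$ be the FAR or FRR of group $a$, and let $\theta_a$ be either $\pi_a$ or $\log\pi_a$. Empirical rates of different groups use disjoint identities. They are therefore independent, and they are approximately Gaussian in large non-degenerate samples. Our main model is the idealization

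$$Y=\theta+\sigma Z,\qquad Z\sim\mathcal N(0,I_M),\qquad\theta\in\mathbb R^M,\tag{1}$$

with $\sigma>0$ known. The minimax error for a function $\Phi$ of $\theta$ is

$$R(\Phi)=\inf_{\widehat\Phi}\ \sup_{\theta\in\mathbb R^M}\ \mathbb E_\theta|\widehat\Phi-\Phi(\theta)|,$$

where estimators may be randomized. For positively homogeneous $\Phi$, this is also the order of the shortest fixed-length confidence interval that is valid for all $\theta$, at any fixed level in $(1/2,1)$. This follows from Markov's inequality and Lemma 2.

### 2.2 Inequality Indices - Definitions and Lorenz Curves

**Definition 1.** An *index* is a permutation-invariant function $\Phi:\mathbb R^M\to\mathbb R$ that is sublinear, meaning convex and positively homogeneous. It is a *fairness index* if it vanishes on constant vectors. It is *rank-dependent* if $\Phi(\theta)=\sum_iw_i\theta_{(i)}$ with $w_1\ge\dots\ge w_M$.

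We write $\kappa(\Phi)=\max\{\Phi(\mathbf 1),\Phi(-\mathbf 1)\}\ge0$. A fairness index has $\kappa(\Phi)=0$, and is nonnegative and translation invariant. Every symmetric norm is an index. Rank-dependent indices correspond to the generalized Gini family of Weymark (1981).

To compare different values of $M$, we consider indices defined on distributions. Recall that $X\le_{cx}X'$ means $\mathbb Ef(X)\le\mathbb Ef(X')$ for all convex $f$.

**Definition 2.** A *population index* is a real sublinear functional $\Phi$ on the bounded random variables of an atomless probability space, such that $X\le_{cx}X'$ implies $\Phi(X)\le\Phi(X')$. It induces the indices $\Phi_M(\theta)=\Phi(\theta_A)$, with $A$ uniform on $\{1,\dots,M\}$. Its *degree* is the least $p$ such that $\Phi(X)$ is determined by $\mathbb EX,\dots,\mathbb EX^p$. The degree is $\infty$ if there is no such $p$.

The monotonicity condition is the Pigou–Dalton principle, and it implies that $\Phi(X)$ depends only on the law of $X$. It holds automatically for law-invariant convex functionals that are continuous in the supremum norm (Jouini et al., 2006; Svindland, 2010). The class thus includes all rearrangement-invariant norms and all law-invariant coherent risk measures.

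For a vector, put

$$S_k(\theta)=\sum_{i\le k}\theta_{(i)},\qquad L_k(\theta)=S_k(\theta)-k\bar\theta .$$

The sequence $(L_k)$ is the centered *Lorenz curve*. For a bounded $X$ with nonincreasing quantile function $q_X$, its analogue is $L_X(u)=\int_0^uq_X-u\,\mathbb EX$.

Let $H(u)=-u\log u-(1-u)\log(1-u)$. The *logistic profile* $\ell\in\mathbb R^M$ is

$$\ell_i=M\big[H(i/M)-H((i-1)/M)\big].$$

It is a decreasing vector of mean zero that discretizes the quantiles of the logistic law. It satisfies $L_k(\ell)=MH(k/M)$.

## 3 Fairness Metrics - Limits of Estimation

### 3.1 Minimax Error - A Formula for Every Number of Groups

Define

$$\rho(\Phi)=\frac{\Phi(\ell)}{\sqrt{\log M}}+\frac{\kappa(\Phi)}{\sqrt M}.$$

**Theorem 1.** (LOGISTIC FORMULA) *Consider model (1).*

*(i) For each $\delta\in(0,1)$ there is an estimator $\hat\theta$ such that, for every $\theta$, with probability at least $1-\delta$,*

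$$|\Phi(\hat\theta)-\Phi(\theta)|\le C_\delta\,\sigma\rho(\Phi)\quad\text{for all indices }\Phi\text{ simultaneously}.$$

*Here $C_\delta$ depends only on $\delta$. Moreover, $R(\Phi)\le C\sigma\rho(\Phi)$ for every index.*

*(ii) Every rank-dependent index satisfies $R(\Phi)\asymp\sigma\rho(\Phi)$. So does the mean absolute deviation $M^{-1}\sum_a|\theta_a-\bar\theta|$.*

*(iii) Every fairness index satisfies*

$$\sup\{R(\Phi'):\ \Phi'\text{ an index},\ \Phi\le\Phi'\le2\Phi\}\asymp\sigma\rho(\Phi).$$

For a fairness index, the plug-in estimate $\Phi(Y)$ has worst-case error between $\sigma\mathbb E\Phi(Z)$ and $2\sigma\mathbb E\Phi(Z)$. The lower value is attained at $\theta=0$, and the upper one follows from sublinearity. Theorem 1 replaces this Gaussian profile of scale $\sigma$ by a logistic profile of scale $\sigma/\sqrt{\log M}$. For example, the sum of the $k$ largest entries has

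$$R(S_k)\asymp\frac{\sigma\,k\log(M/k)}{\sqrt{\log M}},\qquad 1\le k\le M/2.$$

### 3.2 Population Indices - Classification Result

By Theorem 1(iii), an error much smaller than $\sigma\rho(\Phi)$ cannot be shared by all indices comparable to $\Phi$. The next result identifies the special structure that permits a polynomial rate.

**Theorem 2.** (CLASSIFICATION) *Let $\Phi\ne0$ be a population index of degree $p$. Consider model (1) with $\sigma$ fixed and $M\to\infty$.*

*(i) The degree belongs to $\{1,2,4,6,\dots\}\cup\{\infty\}$.*

*(ii) If $p<\infty$, then $R(\Phi_M)\asymp\sigma M^{-1/(2p)}$ for all large $M$, with constants depending on $\Phi$.*

*(iii) If $p=\infty$, then $M^\gamma R(\Phi_M)\to\infty$ for every $\gamma>0$.*

*(iv) $R(\Phi_M)\to0$ if and only if $\sqrt{\log M}\,\Phi_M(\pm e_1)\to0$ for both signs.*

Part (ii) assumes no smoothness of $\Phi$ as a function of the moments. Part (iv) says that the only obstruction to consistency is a single group hidden in the noise. For instance, the sub-exponential Orlicz norm can be consistently estimated, whereas the sub-Gaussian one cannot.

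**Corollary 1.** (THE MOST ESTIMABLE METRIC) *In the setting of Theorem 2, suppose that $\Phi$ vanishes on constants. If $\Phi$ is a multiple of the standard deviation, then $R(\Phi_M)$ has order $\sigma M^{-1/4}$. Otherwise $R(\Phi_M)\ge c_\Phi\,\sigma M^{-1/8}$ for all large $M$.*

### 3.3 Similarity Scoring - Beyond Gaussian Noise

The estimator of Theorem 1 does not need to know the noise distribution. Split the data of each group into $m$ independent batches, and let $W_{a,i}$ be the empirical FAR or FRR of batch $i$ in group $a$. These $U$-statistics are unbiased. With randomly drawn identities, one splits the identities. In the fixed-identity design of Conti & Clémençon (2024), one splits the images of each identity, which requires $2m$ images per identity for the FRR.

**Theorem 3.** (SIMULTANEOUS CONFIDENCE INTERVALS) *For each $\delta\in(0,1)$ there are $c_\delta,C_\delta>0$ with the following property. Let $m=2\lceil16\log M\rceil$. Let $W_{a,i}$, for $a\le M$ and $i\le m$, be independent with $\mathbb EW_{a,i}=\pi_a$. Suppose that, for a known $s>0$, one of the following holds for all $a$ and $i$:*

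- *(raw scale) $\theta_a=\pi_a$ and $\operatorname{Var}W_{a,i}\le s^2$;*
- *(log scale) $\pi_a>0$, $\theta_a=\log\pi_a$, $\operatorname{Var}W_{a,i}\le s^2\pi_a^2$ and $s\le c_\delta$.*

*Put $\sigma=s/\sqrt m$. There is an estimator $\hat\theta$ such that, with probability at least $1-\delta$,*

$$|\Phi(\hat\theta)-\Phi(\theta)|\le C_\delta\,\frac{\sigma\,\Phi(\ell)}{\sqrt{\log M}}\quad\text{for all fairness indices }\Phi .$$

The metric may therefore be chosen after seeing the data. Here $\sigma$ bounds the absolute or relative standard deviation of the batch average. Batching discards cross-batch pairs, so $\sigma$ can exceed the standard deviation of the full $U$-statistic, notably when that statistic is nearly degenerate.

The lower bound also holds for error counts. Binomial counts arise for the FRR when each sampled identity supplies one genuine pair.

**Proposition 1.** *Let $M$ exceed a universal constant, and let $\pi\le1/3$ and $N\pi\ge\log^2M$. Observe independent $\mathrm{Bin}(N,\pi_a)$ counts, with $\pi_a\in[\pi/2,3\pi/2]$. For every rank-dependent fairness index $\Phi$ of the log-rates, the minimax expected absolute error is at least $c\,\Phi(\ell)/\sqrt{N\pi\log M}$.*

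## 4 Applications - Comparing Fairness Metrics

On the log scale, the logarithms of the max-min and max-geomean ratios are rank-dependent indices. The log-geomean sum is proportional to the mean absolute deviation. On the raw scale, the numerator of the Gini coefficient is rank-dependent. The table gives the orders of the worst-case errors in model (1).

| Metric | Index $\Phi(\theta)$ | Plug-in error | Minimax error |
|---|---|---|---|
| Max-min | $\theta_{(1)}-\theta_{(M)}$ | $\sigma\sqrt{\log M}$ | $\sigma\sqrt{\log M}$ |
| Max-geomean | $\theta_{(1)}-\bar\theta$ | $\sigma\sqrt{\log M}$ | $\sigma\sqrt{\log M}$ |
| Worst $k\le M/2$ groups | $L_k(\theta)/k$ | $\sigma\sqrt{\log(M/k)}$ | $\sigma\log(M/k)/\sqrt{\log M}$ |
| Log-geomean | $M^{-1}\sum_a\lvert\theta_a-\bar\theta\rvert$ | $\sigma$ | $\sigma/\sqrt{\log M}$ |
| Gini numerator | $M^{-2}\sum_{a,b}\lvert\theta_a-\theta_b\rvert$ | $\sigma$ | $\sigma/\sqrt{\log M}$ |
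| Standard deviation | $(M^{-1}\sum_a(\theta_a-\bar\theta)^2)^{1/2}$ | $\sigma$ | $\sigma M^{-1/4}$ |

Suppose that $\sigma^{-2}$ is proportional to the amount of data per group. To reach a given accuracy, the two max-based metrics then need of order $\log^2M$ times more data than the log-geomean or the Gini numerator. They need of order $\sqrt M\log M$ times more than the standard deviation. No bias correction changes these orders.

This does not contradict the experiments of Conti & Clémençon (2024), which involve two to five groups. For $M=2$, every fairness index is a multiple of $|\theta_1-\theta_2|$, and the differences above emerge only as $M$ grows. An auditor may also have good reasons to care about the worst group. The third row gives the statistical cost of focusing on the worst $k$.

## 5 Conclusion

Under Gaussian noise, the minimax exponent of a population index is set by the number of moments that determine it. Whether it can be consistently estimated is set by its response to one outlying group. For rank-dependent fairness indices, one evaluation at the logistic profile gives the order of the error.

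These results concern worst-case orders. The constants are not optimized, and we claim no numerical gain for a handful of groups. We have not treated thresholds calibrated on the evaluation data, or optimal rates under unequal variances. For a general index of infinite degree, we give upper and lower bounds but not the exact subpolynomial order.

## A Technical Details

Write $\Lambda=\log M$ and $\kappa=\kappa(\Phi)$. Let $\xi$ be a uniform random sign, so that $L_\xi(u)=\min(u,1-u)$. We use the elementary bounds

$$\max\{1,\Lambda,\tfrac13k\log(eM/k)\}\le MH(k/M)\le k\log(eM/k),\qquad1\le k\le M/2.\tag{2}$$

For any $J\ge1$, an observation from (1) can be *split* into $J$ independent observations of $\theta$ with noise level $\sigma\sqrt J$. Take $Y+\sigma\sqrt J(G_i-\bar G)$, where $G_1,\dots,G_J$ are independent standard Gaussian vectors with average $\bar G$.

### A.1 Auxiliary Results

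**Lemma 1.** *Let $\Phi$ be a population index and let $\mathbb EW=0$. If $L_X\le L_{X'}+L_W$, then*

$$\Phi(X)\le\Phi(X')+\Phi(W)+\kappa|\mathbb EX-\mathbb EX'|.$$

*The same holds for an index on $\mathbb R^M$, with vectors in place of random variables.*

*Proof.* Arrange $X'$ and $W$ in the same order, so that their Lorenz curves add. The Hardy–Littlewood–Pólya criterion gives $X\le_{cx}X'+W+(\mathbb EX-\mathbb EX')$. For vectors, the left side is a convex combination of permutations of the right side (Marshall et al., 2011). In both cases $\Phi$ respects the order, and sublinearity concludes. ∎

Taking $X'=0$ and $W=2\|X\|_\infty\xi$, and using $-\Phi(X)\le\Phi(-X)$, gives

$$|\Phi(X)|\le(2\Phi(\xi)+\kappa)\|X\|_\infty.\tag{3}$$

**Lemma 2.** *Let $\Phi$ be positively homogeneous and let $\delta<1/2$. If an estimator $T$ satisfies $\mathbb P_\theta\{|T-\Phi(\theta)|\le r\}\ge1-\delta$ for all $\theta$, then $R(\Phi)\le C_\delta r$.*

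*Proof.* For each $J\ge1$, split $Y$ into $J$ copies. Apply $y\mapsto\sqrt J\,T(y/\sqrt J)$ to each copy, and let $T_J$ be the median of the results. By homogeneity and Hoeffding's inequality, $I_J=[T_J-r\sqrt J,T_J+r\sqrt J]$ misses $\Phi(\theta)$ with probability at most $e^{-2J(1/2-\delta)^2}$.

As in Devroye et al. (2016), output a point of $\bigcap_{J'\ge J}I_{J'}$ for the least $J$ that makes this set nonempty. Let $J^*$ be the least $J$ such that all $I_{J'}$ with $J'\ge J$ contain $\Phi(\theta)$. The output lies in $I_{J^*}$, so its error is at most $2r\sqrt{J^*}$. Finally, $J^*$ has a geometric tail. ∎

**Lemma 3.** *(a) Suppose that two priors give data distributions at total variation distance at most $\eta$. Suppose also that, on their supports, $\Phi$ takes values in an interval of length $D$. Then the minimax error is at least $\frac12(|\mathbb E_0\Phi-\mathbb E_1\Phi|-D\eta)$.*

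*(b) Let $\mu,\nu$ be supported on a common interval of length $b$ and share their first $d$ moments. Then*

$$\chi^2\big(\nu*\mathcal N(0,1)\,\|\,\mu*\mathcal N(0,1)\big)\le4e^{3b^2/2}\frac{b^{2(d+1)}}{(d+1)!}.$$

*Proof.* For (a), clip the estimator to the interval. Its two expectations then differ by at most $D\eta$, and each lies within the risk of the corresponding prior mean of $\Phi$.

For (b), translate both laws so that $\mu$ is centered. Both are then supported in $[-b,b]$. The density of $\mu*\mathcal N(0,1)$ relative to $\mathcal N(0,1)$ is

$$\int e^{xy-x^2/2}\mu(dx)=\sum_j\frac{\mathrm{He}_j(y)}{j!}\int x^j\mu(dx),$$

where $\mathrm{He}_j$ are the Hermite polynomials. This density is at least $e^{-b^2/2}$ by Jensen's inequality. Orthogonality bounds the divergence by $4e^{b^2/2}\sum_{j>d}b^{2j}/j!$, which gives the claim. ∎

Apply (a) to the points $0$ and $\sigma v$, where $\|v\|_2=1$. Here $\eta\le1/2$, so every index satisfies

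$$R(\Phi)\ge\sigma|\Phi(v)|/4.\tag{4}$$

### A.2 Proof of Theorem 3 - A Confidence Band for the Lorenz Curve

It suffices to construct numbers $\widehat L_k$ such that, with probability at least $1-\delta$,

$$|\widehat L_k-L_k(\theta)|\le C_\delta\,\frac s\Lambda\,MH(k/M)\qquad\text{for all }1\le k<M.\tag{5}$$

Indeed, let $\hat\theta$ be any mean-zero vector whose Lorenz curve lies in this band, or $0$ if there is none. On the event (5), $\theta-\bar\theta\mathbf 1$ is a candidate. Hence $|L_k(\hat\theta)-L_k(\theta)|\le L_k(2C_\delta s\ell/\Lambda)$ for all $k$. Lemma 1, applied in both directions, gives the theorem because $s\asymp\sigma\sqrt\Lambda$.

If $M$ is bounded in terms of $\delta$, then (5) follows from Chebyshev's inequality and the plug-in estimate, provided $c_\delta$ is small. We now prove (5) with a universal constant and failure probability $O(\Lambda M^{-1/5})$. On the log scale we assume $s\le1/12$.

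**Step 1: a pilot estimate.** Let $d=m/2$, and let $\tilde\pi_a$ be a median of $W_{a,1},\dots,W_{a,d}$. By the inequalities of Chebyshev and Hoeffding, all pilots have absolute (respectively relative) error at most $2s$, except with probability $Me^{-d/8}\le1/M$. Condition on pilots with this property.

Let $\tilde\theta_a$ be $\tilde\pi_a$ or $\log\tilde\pi_a$, according to the scale. For $i\le d$, define:

- on the raw scale, $X_{a,i}=W_{a,d+i}-\tilde\pi_a$ and $g(z)=z$;
- on the log scale, $X_{a,i}=W_{a,d+i}/\tilde\pi_a-1$ and $g(z)=\log(1+z)$.

In both cases the $X_{a,i}$ are independent, with a mean $x_a$ that does not depend on $i$, and

$$\mathbb EX_{a,i}^2\le9s^2,\qquad\theta_a=\tilde\theta_a+g(x_a),\qquad|\theta_a-\tilde\theta_a|\le6s.$$

Also, $|g(z)|\le12s$ for complex $|z|\le6s$.

**Step 2: estimating smooth sums.** Put $T=\Lambda/(120s)$. Let $f$ be entire and real on $\mathbb R$, with $|f'(z)|\le e^{T|\operatorname{Im}z|}$. Let $u\in\mathbb R$ depend only on the pilots. Expand

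$$f(\tilde\theta_a-u+g(z))=\sum_{j\ge0}c_{a,j}z^j.$$

Cauchy's estimate on $|z|=6s$, applied after subtracting the constant term, gives $|c_{a,j}|\le12sM^{1/10}(6s)^{-j}$ for $j\ge1$. Estimate $\sum_af(\theta_a-u)$ by

$$\widehat F(f,u)=\sum_a\sum_{j=0}^dc_{a,j}\prod_{i=1}^jX_{a,i}.$$

The bias is at most $12sM^{11/10}2^{-d}\le s$. The $j$-th product has $L^2$ norm at most $(3s)^j$, so the variance is at most $M(12sM^{1/10})^2$. Therefore

$$\mathbb P\Big\{\Big|\widehat F(f,u)-\sum_af(\theta_a-u)\Big|>2sM^{4/5}\Big\}\le144M^{-2/5}.\tag{6}$$

**Step 3: one rank.** Fix $k\le M/2$. Set $r=\lceil\log(M/k)\rceil+1\ge2$ and $\beta=2r/T$. Let $V$ have density proportional to $(\sin x/x)^{2r}$. Integrating over $|x|\le r^{-1/2}$ shows that the normalizing constant is at least $r^{-1/2}$. Hence

$$\mathbb E(V-e)_+\le\sqrt r\int_e^\infty x^{1-2r}dx\le e^{2-2r}\le k/M.$$

The function $f_k(x)=\mathbb E(x+\beta V)_+$ thus satisfies

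$$x_+\le f_k(x)\le(x+e\beta)_++\beta k/M.$$

Its second derivative is the density of $\beta V$, which is entire of exponential type $T$. So $f_k'$ has type at most $T$, and it takes values in $[0,1]$ on $\mathbb R$. The Phragmén–Lindelöf bound for such functions (Boas, 1954, Ch. 6) gives $|f_k'(z)|\le e^{T|\operatorname{Im}z|}$.

Put $G(u)=ku+\sum_af_k(\theta_a-u)$. We have $S_k(\theta)=\min_u\{ku+\sum_a(\theta_a-u)_+\}$, with the minimum attained at $\theta_{(k)}$. It follows that $G(u)\ge S_k(\theta)$ for all $u$, and that

$$G(u)\le S_k(\theta)+4k\beta\qquad\text{whenever }0\le u-\theta_{(k)}-e\beta\le1/T.$$

The grid $\{\tilde\theta_{(k)}+e\beta+j/T:\ j\in\mathbb Z,\ |j|\le6sT+1\}$ has $O(\Lambda)$ points and contains such a $u$. Let $\widehat S_k$ be the minimum of $ku+\widehat F(f_k,u)$ over this grid. Outside the corresponding events in (6),

$$|\widehat S_k-S_k(\theta)|\le Cs\,k\log(eM/k)/\Lambda+2sM^{4/5}.\tag{7}$$

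**Step 4: all ranks.** Apply Step 3 only to the multiples of $k_0=\lceil M^{4/5}\rceil$ in $[1,M/2]$. The total failure probability is $O(\Lambda M^{-1/5})$.

For any other $k\le M/2$, let $k'$ be the largest multiple of $k_0$ below $k$. With $\widehat S_0=S_0=0$, put

$$\widehat S_k=\widehat S_{k'}+S_k(\tilde\theta)-S_{k'}(\tilde\theta).$$

Since $|\theta_{(i)}-\tilde\theta_{(i)}|\le6s$, this adds an error of at most $6s\min(k,k_0)$. The function $x\log(eM/x)$ increases on $(0,M]$, and $\log(eM/k_0)\ge\Lambda/5$. Thus $\min(k,k_0)\le5k\log(eM/k)/\Lambda$. By (7), every $k\le M/2$ has error at most $Csk\log(eM/k)/\Lambda$.

Step 2 with $f(x)=x$ estimates $\bar\theta$ within $2sM^{-1/5}\le Cs/\Lambda$. Subtracting $k$ times this estimate from $\widehat S_k$ and using (2) proves (5) for $k\le M/2$. For the other ranks, use $L_{M-k}(\theta)=L_k(-\theta)$ and repeat the argument with $-\tilde\theta$ and $-g$. ∎

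### A.3 Proof of Theorem 1 - Upper and Lower Bounds

**Part (i).** Split $Y$ into $m$ copies and apply the construction of A.2 on the raw scale, at level $\delta/2$. Shift the resulting vector to have mean $\bar Y$. Since $\bar Y-\bar\theta\sim\mathcal N(0,\sigma^2/M)$, Lemma 1 gives the simultaneous bound. Lemma 2 then gives the bound on $R(\Phi)$.

The lower bound uses pairs of laws with matching moments and very different tails.

**Lemma 4.** *Let $1\le r\le d$ be integers, and put $\tau=e^{-34}/2$ and $h=\tau r/d$. There are probability measures $\mu_r,\nu_r$ on $[-1,1]$ with the same first $d$ moments such that*

$$\mu_r((0,1])\le e^{-32r},\qquad\nu_r(\{h\})\ge e^{-3r}.$$

*Proof.* Take the nodes $x_j=-jh/r$ for $0\le j<r$. Let $l_j$ be their Lagrange weights for evaluation at $h$. Then

$$\sum_j|l_j|\le\sum_j\frac{(2r)^{r-1}}{j!(r-1-j)!}=\frac{(4r)^{r-1}}{(r-1)!}\le(4e)^r.$$

Let $P$ be a real polynomial of degree at most $d$, with $|P|\le1$ on $[-1,1]$. The Bernstein–Walsh inequality gives $|P(z)|\le(|z|+\sqrt{|z|^2+1})^d\le e^{d|z|}$. Cauchy's estimate with radius $r/d$ yields $|P^{(r)}|/r!\le e^{2r}(d/r)^r$ on $[-h,h]$. The interpolation remainder formula then gives

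$$\Big|P(h)-\sum_jl_jP(x_j)\Big|\le(2h)^re^{2r}(d/r)^r=e^{-32r}.$$

By the Hahn–Banach and Riesz theorems, the functional inside the absolute value is represented by a signed measure $\zeta$ on $[-1,1]$ of norm at most $e^{-32r}$. The positive measures

$$\sum_j(l_j)_+\delta_{x_j}+\zeta_+\qquad\text{and}\qquad\delta_h+\sum_j(l_j)_-\delta_{x_j}+\zeta_-$$

therefore agree on polynomials of degree at most $d$. Their common mass lies in $[1,e^{3r}]$. Normalize them to obtain $\mu_r$ and $\nu_r$. ∎

**Part (ii).** By homogeneity, take $\sigma=1$. Inequality (4) gives $R(\Phi)\ge\kappa/(4\sqrt M)$. With $v=\ell/\|\ell\|_2$, it also settles every bounded range of $M$. We may thus assume that $M$ exceeds a large universal constant. A rank-dependent index can be written as

$$\Phi(\theta)=\sum_{k<M}\alpha_kL_k(\theta)+\Phi(\mathbf 1)\bar\theta,\qquad\alpha_k=w_k-w_{k+1}\ge0.$$

**Step 1: concavity prevents cancellation between ranks.** Let $\mathbb E_\mu$ denote expectation when the $\theta_a$ are i.i.d. with law $\mu$. For compactly supported $\mu,\nu$, put

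$$\Delta_k(\mu,\nu)=\mathbb E_{(\mu+\nu)/2}L_k-\tfrac12\mathbb E_\mu L_k-\tfrac12\mathbb E_\nu L_k.$$

Let $\psi_k(x)=\mathbb E\min(k,B)$, where $B\sim\mathrm{Bin}(M,x)$. This function is concave, because $\psi_k'(x)=M\,\mathbb P\{\mathrm{Bin}(M-1,x)<k\}$ is nonincreasing. If all entries exceed $t_0$, then $S_k=kt_0+\int_{t_0}^\infty\min(k,\#\{a:\theta_a>t\})\,dt$. Hence

$$\Delta_k(\mu,\nu)=\int\Gamma_k\big(\mu(t,\infty),\nu(t,\infty)\big)\,dt,\tag{8}$$

where

$$\Gamma_k(x,y)=\psi_k\Big(\frac{x+y}2\Big)-\frac{\psi_k(x)+\psi_k(y)}2\ge0.$$

We need two lower bounds on $\Gamma_k$. First, $\psi_k(x)\le\min(k,Mx)$, and the deficit is at most $\sqrt k/2$. For $Mx\le k$, this follows from $\mathbb E(B-Mx)_+\le\sqrt{Mx}/2$. For larger $x$, it follows by monotonicity. Therefore

$$\Gamma_k(x,y)\ge\tfrac12\min(k-Mx,\,My-k)-\tfrac12\sqrt k.\tag{9}$$

Second, if $\mathbb EB\ge4k$, the inequality $(k-B)_+\le(B-\mathbb EB)^2/(4(\mathbb EB-k))$ gives $\mathbb E\min(k,B)\ge k-1/3$. Therefore

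$$\Gamma_k(x,y)\ge k/12\qquad\text{if }Mx\le k/6\text{ and }My\ge8k.\tag{10}$$

**Step 2: blocks.** Take $d=\lceil20\Lambda\rceil$, and dilate the pair of Lemma 4 by $\sqrt\Lambda/2$. Call the result *block $r$*. Its *gap* is the dilated interval $(0,h)$, which has length at least $cr/\sqrt\Lambda$.

By Lemma 3(b), the two laws of a block have $\chi^2$ divergence at most $4M^{-38}$ after Gaussian convolution. Their total variation distance is then at most $M^{-19}$. This bound is preserved when translated blocks and common atoms are mixed, with the same weights on both sides.

**Step 3: a bounded number of pairs covers all ranks.** For each $i\in\{0,\dots,4\}$, form a pair $(\mu,\nu)$ as follows. For every $j\ge0$ with $j\equiv i\pmod5$ and $r=2^j\le\Lambda$, include block $r$ with weight $e^{-r}$, translated by $2j\sqrt\Lambda$. Put the remaining mass at $-\sqrt\Lambda$.

The blocks are disjoint, and those to the right of block $r$ have indices at least $32r$. For $t$ in the gap of block $r$, we therefore have

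$$\mu(t,\infty)\le2e^{-32r},\qquad\nu(t,\infty)\ge e^{-4r}.$$

Suppose that $\log(M/k)\ge8$. Choose $r=2^j$ with $8r\le\log(M/k)<16r$. Then (10) applies throughout the gap of block $r$. By (8) and (2), one of the five pairs satisfies

$$\Delta_k\ge c\,MH(k/M)/\sqrt\Lambda.\tag{11}$$

Now suppose that $e^{-8}<k/M\le1/2$. Put $\eta=e^{-9}$, and choose a multiple $w$ of $\eta$ in $[k/M-2\eta,\,k/M-\eta]$. Form a pair from block $1$ with weight $1/2$, an atom of mass $w$ at $\sqrt\Lambda$, and the remaining mass at $-\sqrt\Lambda$. On the gap,

$$\mu(t,\infty)\le w+e^{-32},\qquad\nu(t,\infty)\ge w+e^{-3}/2.$$

Inequality (9) gives $\Gamma_k\ge M\eta/4-\sqrt M/2\ge cM$ there, so (11) holds again. At most $1/\eta$ values of $w$ are needed.

Reflecting all these pairs covers the ranks $k>M/2$. We have obtained a family of pairs, of universally bounded size, such that every rank satisfies (11) for some pair. For large $M$, all supports lie in $[-\Lambda/2,\Lambda/2]$.

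**Step 4: conclusion.** Every $\Delta_k$ is nonnegative for every pair. Averaging over the family therefore gives one pair with

$$\sum_k\alpha_k\Delta_k\ge c\,\Phi(\ell)/\sqrt\Lambda.$$

The left side equals $\mathbb E_{(\mu+\nu)/2}\Phi-\frac12\mathbb E_\mu\Phi-\frac12\mathbb E_\nu\Phi$. So two of these three priors have means of $\Phi$ that differ by at least $c\Phi(\ell)/\sqrt\Lambda$. Their data distributions are within $M^{-18}$ in total variation.

By (2), $\sum_k\alpha_k\le\Phi(\ell)$. On the supports, $\Phi$ thus ranges over an interval of length at most $\Lambda(M\Phi(\ell)+\kappa)$. Lemma 3(a) gives

$$R(\Phi)\ge c\,\Phi(\ell)/\sqrt\Lambda-\Lambda M^{-18}(M\Phi(\ell)+\kappa).$$

Together with $R(\Phi)\ge\kappa/(4\sqrt M)$, this proves the claim for rank-dependent indices.

For the mean absolute deviation, $\Phi(\ell)=2\max_kH(k/M)\asymp1$. We use the priors of Cai & Low (2011): for each even $d$, there are symmetric laws on $[-1,1]$ that share $d$ moments and whose first absolute moments differ by at least $c/d$. Take $d=2\lceil10\Lambda\rceil$ and dilate by $\sqrt\Lambda/2$. Centering by $\bar\theta$ changes each prior mean by at most $\sqrt{\Lambda/M}$. Lemma 3 then gives $R(\Phi)\ge c/\sqrt\Lambda$.

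**Part (iii).** The upper bound follows from (i). For the lower bound, choose $w$ such that $\langle w,\cdot\rangle\le\Phi$, with equality at $\ell$. Since $\Phi(\pm\mathbf 1)=0$, the entries of $w$ sum to zero. The rank-dependent index $\Psi(\theta)=\sum_iw_{(i)}\theta_{(i)}$ satisfies $0\le\Psi\le\Phi$ and $\Psi(\ell)=\Phi(\ell)$. By (ii),

$$R(\Phi)+R(\Phi+\Psi)\ge R(\Psi)\ge c\sigma\rho(\Phi).\qquad∎$$

### A.4 Proof of Theorem 2 - Degrees, Rates and Consistency

Suppose first that $p<\infty$. Let $U$ be uniform on $[-1,1]$. Choose polynomials $Q_1,\dots,Q_p$ with $\mathbb E[Q_j(U)U^i]=\mathbb I\{i=j\}$ for $0\le i\le p$. There is $c_p\in(0,1)$ such that $\frac12(1+\sum_jt_jQ_j)$ is a probability density on $[-1,1]$ whenever $\|t\|_\infty\le c_p$. A variable $U_t$ with this density satisfies

$$\mathbb EU_t^j=\mathbb EU^j+t_j,\qquad1\le j\le p.\tag{12}$$

Auxiliary variables added to $X$ or $X'$ below are independent of them.

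**Part (i).** Suppose that $p\ge3$ is odd. Let $X,X'$ share their first $p-1$ moments. Fix $\varepsilon>0$ and put $v=(\mathbb EX'^p-\mathbb EX^p)/\varepsilon^p$.

There is a bounded $W$ with $\mathbb EW^j=\mathbb EU^j$ for $j<p$ and $\mathbb EW^p=\mathbb EU^p+v$. To construct it, put mass $|v|K^{-p}$ at $K\operatorname{sign}(v)$, and give the remaining mass the law of $U_t$. Since $p$ is odd, the atom contributes exactly $v$ to the $p$-th moment. Its mass and its lower moments tend to zero as $K\to\infty$. For large $K$, (12) therefore supplies the required $t$.

Now $\mathbb EW=0$, and the variables $X+\varepsilon W$ and $X'+\varepsilon U$ share their first $p$ moments. Hence

$$\Phi(X)\le\Phi(X+\varepsilon W)=\Phi(X'+\varepsilon U)\le\Phi(X')+\varepsilon\Phi(U).$$

Let $\varepsilon\to0$, then exchange $X$ and $X'$. This gives $\Phi(X)=\Phi(X')$, contradicting the minimality of $p$.

**Upper bound in (ii).** We estimate the moments of a slightly blurred distribution. We then show that the estimates are the *exact* moments of a variable close to $\theta_A$.

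*Step 1: a Lipschitz bound.* Suppose that $\|X\|_p\le1$, and put $K=2^p/c_p$. The first $p$ moments of $U+X/K$ are within $c_p$ of those of $U$. They are therefore the moments of some $U_t$. By (3),

$$\Phi(X)\le\Phi(X+KU)=K\Phi(U_t)\le C_\Phi.$$

Sublinearity then gives, for all bounded $X,X'$,

$$|\Phi(X)-\Phi(X')|\le C_\Phi\|X-X'\|_p.\tag{13}$$

Write $\Phi(X)=F(\mathbb EX,\dots,\mathbb EX^p)$. The function $F$ is continuous on the interior of the convex set of moment vectors. Indeed, for small $\varepsilon$, an interior point is the moment vector of some $X+\varepsilon U$. The moment vectors of the variables $X+\varepsilon U_t$ fill a neighborhood of that point, and $F$ varies by $O(\varepsilon)$ there by (13). Redefine $F$ to be zero outside the interior.

*Step 2: the estimator.* Split $Y$ into two independent copies $Y',Y''$. By homogeneity, we may rescale so that both have noise level $\varsigma\le1$. This is a small constant, depending only on $p$, to be chosen below.

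Let $\mathcal P$ be the $p$-dimensional space of polynomials of degree at most $p$ with zero constant term. For $P\in\mathcal P$, put $J_xP=(P'(x),\dots,P^{(p)}(x))$. Taylor's formula reads $J_{x+z}P=e^{zS}J_xP$, where $S$ is a shift matrix of norm at most one. In Euclidean norm, it follows that

$$\|J_{x+z}P-J_xP\|\le(e^{|z|}-1)\|J_xP\|.\tag{14}$$

Define leverage scores and blurring radii by

$$h_a=\sup_{P\ne0}\frac{\|J_{Y'_a}P\|^2}{\sum_b\|J_{Y'_b}P\|^2}\in(0,1],\qquad\beta_a=h_a^{1/(2p)}.$$

Expanding in a basis that is orthonormal for the denominator shows that $\sum_ah_a\le p$.

Let $\widetilde P=\exp(-\frac{\varsigma^2}2\frac{d^2}{dx^2})P$. Then

$$\widetilde P(x+\varsigma z)=\sum_jP^{(j)}(x)\,\varsigma^j\,\mathrm{He}_j(z)/j!.$$

For standard Gaussian $z$, this has mean $P(x)$ and variance at most $\varsigma^2\|J_xP\|^2$. Define

$$\widehat m(P)=\sum_a\mathbb E_U\widetilde P(Y''_a+\beta_aU),\qquad\widehat\Phi=F\big(\widehat m(x)/M,\dots,\widehat m(x^p)/M\big).$$

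*Step 3: the size of the error.* Put $\|P\|_\theta^2=\sum_a\|J_{\theta_a}P\|^2$ and

$$E(P)=\widehat m(P)-\sum_a\mathbb E_UP(\theta_a+\beta_aU).$$

Given $Y'$, the variable $E(P)$ is centered. By Minkowski's inequality, (14) and $\beta_a\le1$, its variance is at most $e^2\varsigma^2\|P\|_\theta^2$. Summing over a basis that is orthonormal for $\|\cdot\|_\theta$ gives

$$\mathbb E\sup_{P\ne0}\frac{E(P)^2}{\|P\|_\theta^2}\le pe^2\varsigma^2,\qquad\mathbb E\sup_{P\ne0}\frac{\sum_a\|J_{Y'_a}P-J_{\theta_a}P\|^2}{\|P\|_\theta^2}\le p\,\mathbb E(e^{\varsigma|Z_1|}-1)^2.$$

Choose $\varsigma$ so small that, with probability at least $3/4$, the first supremum is at most $(c_p/(3\,p!))^2$ and the second is at most $1/4$. Work on this event. For all $P$,

$$\tfrac12\|P\|_\theta^2\le\sum_a\langle J_{\theta_a}P,J_{Y'_a}P\rangle\le\tfrac32\|P\|_\theta\sum_a\sqrt{h_a}\,\|J_{\theta_a}P\|.$$

Since $\sqrt{h_a}=\beta_a^p\le\beta_a^j$ for $j\le p$, we obtain

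$$|E(P)|\le c_p\sum_a\sum_{j=1}^p\beta_a^j\,|P^{(j)}(\theta_a)|/j!\qquad\text{for all }P\in\mathcal P.$$

*Step 4: absorbing the error.* By Hahn–Banach and the duality between $\ell_1$ and $\ell_\infty$, there are numbers $|t_{a,j}|\le c_p$ such that

$$E(P)=\sum_{a,j}t_{a,j}\,\beta_a^jP^{(j)}(\theta_a)/j!\qquad\text{for all }P\in\mathcal P.$$

Write $t_a=(t_{a,j})_{j\le p}$. By (12) and Taylor's formula,

$$\widehat m(P)=\sum_a\mathbb EP(\theta_a+\beta_aU_{t_a}).$$

The estimated moments are thus exactly those of $X^*=\theta_A+\beta_AU_{t_A}$. This variable has a density, so no nonzero nonnegative polynomial has expectation zero under its law. Its moment vector is therefore interior, and $\widehat\Phi=\Phi(X^*)$. By (13) and Cauchy–Schwarz,

$$|\widehat\Phi-\Phi_M(\theta)|\le C_\Phi\Big(\frac1M\sum_a\sqrt{h_a}\Big)^{1/p}\le C_\Phi\,(p/M)^{1/(2p)}.$$

Undoing the rescaling and applying Lemma 2 proves the upper bound.

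**Lower bounds in (ii) and (iii).** Now allow $p=\infty$. Let $X$ be bounded, and let $X_M$ have the empirical law of $M$ independent copies of $X$. We first show that $\Phi(X_M)\to\Phi(X)$ almost surely.

The tail mean $u\mapsto u^{-1}\int_0^uq_X$, extended at zero by the essential supremum, is continuous and monotone on $[0,1]$. Its empirical versions are monotone and converge pointwise almost surely, hence uniformly. The same holds for $-X$. Thus $|L_{X_M}-L_X|\le o(1)L_\xi$, and Lemma 1 gives the claim. By (3), the expectations converge too.

Fix a finite $j$ with $1\le j\le p$. There are bounded $X,X'$ with the same first $j-1$ moments and $\Phi(X)\ne\Phi(X')$. Put $\varepsilon=c_0M^{-1/(2j)}$. Draw the $\theta_a$ i.i.d. from the law of $\varepsilon\sigma X$, or from that of $\varepsilon\sigma X'$.

For large $M$, the prior means of $\Phi_M$ differ by at least $\varepsilon\sigma|\Phi(X)-\Phi(X')|/2$. By (3), the range of $\Phi_M$ on the supports has length $O(\varepsilon\sigma)$. By Lemma 3(b), the $\chi^2$ divergence per coordinate is $O(c_0^{2j}/M)$. The total variation distance between the data distributions is therefore arbitrarily small when $c_0$ is small. Lemma 3(a) gives

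$$R(\Phi_M)\ge c_{\Phi,j}\,\sigma M^{-1/(2j)}.$$

Take $j=p$ for (ii), and $j>1/(2\gamma)$ for (iii).

**Part (iv).** Compare $\theta=0$ with the prior that places $\sigma\sqrt\Lambda$ in one uniformly chosen coordinate. The $\chi^2$ divergence is $(e^\Lambda-1)/M\le1$, so the total variation distance is at most $1/2$. The same holds for the opposite sign. Lemma 3(a) gives

$$R(\Phi_M)\ge\sigma\sqrt\Lambda\,|\Phi_M(\pm e_1)|/4,$$

which proves necessity.

For sufficiency, let $B_j$ be Bernoulli with mean $2^{-j}$, for $1\le j\le\log_2M$. If $u\le2^{-j}$, then $L_{B_j}(u)\ge u/2$. For $1/M\le u\le1/2$, it follows that

$$\sum_jL_{B_j}(u)\ge\frac u4\log_2(1/u)\ge H(u)/6.$$

By symmetry, $L_{\ell_A}\le6\sum_j(L_{B_j}+L_{-B_j})$ at every point $k/M$. The inequality extends to $[0,1]$, because the left side is linear between these points and the right side is concave. Arrange all summands in the same order, as in Lemma 1. Since $\Phi(\pm B_j)=\Phi_{2^j}(\pm e_1)=o(j^{-1/2})$, we get

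$$\Phi_M(\ell)\le6\sum_{j\le\log_2M}\big[\Phi(B_j)+\Phi(-B_j)+2^{1-j}\kappa\big]=o(\sqrt\Lambda).$$

Theorem 1(i) concludes. ∎

**Proof of Corollary 1.** The index is translation invariant. If it had degree one, it would be zero. If it has degree two, it is a function of the variance, and homogeneity makes it a multiple of the standard deviation. In all other cases $p\ge4$. Apply Theorem 2. ∎

### A.5 Proof of Proposition 1 - Binomial Counts

Put $\sigma=(N\pi)^{-1/2}\le1/\Lambda$. Draw $x_a$ from the priors of A.3, Step 3, and set $\pi_a=\pi(1+\sigma x_a)$. Since $|x_a|\le\Lambda/2$, these rates lie in $[\pi/2,3\pi/2]$. The map from $x_a$ to $\log\pi_a$ has derivative between $2\sigma/3$ and $2\sigma$. By (8), each $\Delta_k$ is therefore at least $2\sigma/3$ times its value in A.3.

Consider a block centered at the rate $\pi_0$. Likelihood ratios at rates $y,y'$, relative to $\mathrm{Bin}(N,\pi_0)$, have inner product

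$$\Big(1+\frac{(y-\pi_0)(y'-\pi_0)}{\pi_0(1-\pi_0)}\Big)^N.$$

On the block, $N(y-\pi_0)^2/(\pi_0(1-\pi_0))\le\Lambda$. Expand the power and use the $d$ matching moments. The squared $L^2$ distance between the two mixture likelihood ratios is then at most $4\sum_{j>d}\Lambda^j/j!\le4M^{-38}$. The total variation distance per group is again at most $M^{-19}$.

Step 4 of A.3 now applies with $\kappa=0$, and with a range of length at most $2\sigma\Lambda M\Phi(\ell)$. It gives the lower bound $c\sigma\Phi(\ell)/\sqrt\Lambda$. ∎
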